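\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\risk}{L_{\cD}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\breg}[2]{D(#1\,\|\,#2)}
\newcommand{\ws}{w^{\star}}
\newcommand{\wh}{\widehat{w}}

\title{Sparsified Mirror Descent via Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

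\begin{abstract}
Suppose that $m$ machines share $N$ examples and must learn an $\ell_1$-bounded model in $d$ dimensions from $\ell_q$-bounded gradients. Acharya, De Sa, Foster and Sridharan (2019) proved that mirror descent keeps its centralized rate when the iterate is randomly sparsified between machines, so that communication logarithmic in $d$ is enough. Their analysis combines H\"older smoothness of the regularizer with a symmetrization bound for sampling in $\ell_p$.

We prove the same theorem, for the same algorithm, with neither tool. Sparsification multiplies each coordinate by a nonnegative random variable of mean one, and the mirror map responds to such a change by taking a geometric mean. The cost of sparsifying then follows from the mean and variance of a binomial. The argument also gives more: the term $m^{2q-1}$ in the total communication becomes $m^{q+1}$.
\end{abstract}

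\section{Introduction}

In distributed learning, each of $m$ machines holds $n=N/m$ independent examples from a distribution $\cD$. Together they must find weights $\wh\in\mathbb{R}^d$ whose risk $\risk(\wh)=\E_{z\sim\cD}\ell(\wh,z)$ is close to the best in a class $\cW$. When $d$ is much larger than $N$, even one dense vector may be too expensive to send.

\citet{acharya} showed that no dense vector has to be sent if the loss is convex, the weights have $\ell_1$ norm at most $B$, and the subgradients have $\ell_q$ norm at most $R$ for some $q\in[2,\infty)$. Their algorithm, \emph{sparsified mirror descent}, visits the machines in turn, and at each handoff replaces the iterate by an average of $s$ sampled coordinate vectors. Their main theorem states that $s=\Omega(m^{2(q-1)})$ samples preserve the centralized guarantee
\begin{equation}\label{eq:rate}
\E\risk(\wh)-\inf_{w\in\cW}\risk(w)\le O\left(\sqrt{\frac{B^2R^2C_q}{N}}\right),\qquad C_q:=q-1.
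\end{equation}
We look for a direct answer to the question behind this result:
\begin{center}
\emph{Why does mirror descent lose so little when its iterate is replaced by a small sample?}
\end{center}

\subsection{Absolute or Relative Error?}

Let $p=q/(q-1)\in(1,2]$. The algorithm uses the regularizer $\Psi(w)=\frac12\nrm{w}_p^2$, whose gradient, the \emph{mirror map}, has coordinates
\begin{equation}\label{eq:grad}
\nabla_j\Psi(w)=\nrm{w}_p^{2-p}\,|w_j|^{p-1}\sgn(w_j).
\end{equation}
The difficulty is to show that this map moves little when $w$ is replaced by its sample $v$. For $p<2$ it is not Lipschitz near the coordinate hyperplanes. The original proof works with the difference $v-w$, and so it needs a H\"older modulus of continuity for $\nabla\Psi$.

We work with the ratios $v_j/w_j$. Sampling never reverses a sign or creates a new nonzero coordinate, and the exponents in \eqref{eq:grad} are nonnegative and sum to one. Hence
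\[
\frac{\nabla_j\Psi(v)}{\nabla_j\Psi(w)}\quad\text{lies between}\quad\frac{\nrm{v}_p}{\nrm{w}_p}\quad\text{and}\quad\frac{v_j}{w_j}.
\]
In relative terms there is no singularity to deal with, and $v_j/w_j$ is a binomial variable divided by its mean.

\subsection{Contributions}

We give a complete proof of the main theorem (Theorem~3) of \citet{acharya}, including its refinement for linear models and its bit counts.\footnote{Numbering refers to the arXiv version of that paper.}
\begin{itemize}
\item \emph{A simpler argument.} The original proof controls sparsification through eight auxiliary statements. Five concern H\"older smoothness (Theorem~7, Proposition~6, Lemmas~4--6), two concern sampling in $\ell_p$ by Rademacher symmetrization (Theorem~6, Lemma~2), and one concerns linear models (Lemma~1). We use one short lemma, built on a single scalar moment bound, and one variance calculation for linear models.
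\item \emph{A stronger conclusion.} The rate \eqref{eq:rate} already holds for $s=\Omega(m^q)$, which improves on $m^{2(q-1)}$ for every $q>2$. All constants in the risk bound are explicit.
\end{itemize}
Apart from H\"older's and Jensen's inequalities, the only result we quote is the strong convexity of $\Psi$. It is part of the usual analysis on a single machine, and the original proof quotes it too.

Section~\ref{sec:basic} states the sparsification lemma and Section~\ref{sec:smd} states the theorem. Appendices~\ref{app:basic} and~\ref{app:smd} contain their full proofs.

\subsection{Related Work}

The closest work is \citet{acharya}, whose proof is the only earlier one we know. We take from them the algorithm, the reduction to one Bregman error term per handoff, the use of the comparator's $\ell_1$ bound to treat the mirror map one coordinate at a time, and the counting argument for messages. Our contribution is the way the error term is bounded. They also show, using a lower bound of \citet{shamir}, that logarithmic communication is impossible for $q=\infty$.

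The sampling scheme is Maurey's \citep{pisier}, and its $\ell_p$ error rate, the first half of our Lemma~\ref{lem:key}, is classical. Mirror descent is due to \citet{nemirovski}. We reproduce its standard one-step analysis \citep{chen,beck}. Our observation about ratios is a relative of the familiar fact that order-preserving homogeneous maps of a cone are nonexpansive in Thompson's metric \citep[see][]{lemmens}. That fact cannot be applied directly, because a sample that drops a coordinate is at infinite distance from the original vector.

Later work treats neighboring problems. \citet{khaled} analyze Euclidean gradient descent with compressed iterates, and \citet{mayekar} study how finely gradients must be quantized in $\ell_p$ geometry. \citet{gonzalez} combine Maurey sampling with entropic mirror descent for private optimization of smooth objectives. There the samples serve as query points while the dense iterate is retained, so the error term studied here does not arise.

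\section{Maurey Sparsification: Basic Results}\label{sec:basic}

\subsection{Preliminaries}\label{sec:prelim}

We use the setting of \citet{acharya}, writing $B$ and $R$ for their $B_1$ and $R_q$. Fix $q\in[2,\infty)$ and its conjugate $p$, so that $p-1=p/q=1/C_q$. The constraint set $\cW$ is a closed convex subset of $\cW_1=\{w\in\mathbb{R}^d:\nrm{w}_1\le B\}$. Each loss $\ell(\cdot,z)$ is convex, with subgradients of $\ell_q$ norm at most $R$ on $\cW_1$.\footnote{As in the original analysis, the bound is used on $\cW_1$ because a sparsified point need not belong to $\cW$.} In particular, $\risk$ is $R$-Lipschitz on $\cW_1$ with respect to $\nrm{\cdot}_p$. A \emph{linear model} is the special case $\ell(w,(x,y))=\phi(\ip{w,x},y)$, where $\phi(\cdot,y)$ is convex and $1$-Lipschitz and $\nrm{x}_q\le R$.

The Bregman divergence of $\Psi$ is $\breg{u}{w}=\Psi(u)-\Psi(w)-\ip{\nabla\Psi(w),u-w}$. Formula \eqref{eq:grad} gives $\ip{\nabla\Psi(w),w}=2\Psi(w)$, and therefore
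\begin{equation}\label{eq:breg}
\breg{u}{w}=\Psi(u)+\Psi(w)-\ip{\nabla\Psi(w),u}.
\end{equation}

\begin{proposition}[\citealp{ball}]\label{prop:sc}
For $p\in(1,2]$ and all $u,w\in\mathbb{R}^d$, we have $\breg{u}{w}\ge\frac{p-1}{2}\nrm{u-w}_p^2$.
\end{proposition}

\subsection{The Cost of One Sparsification}\label{sec:cost}

\begin{algo}[Maurey Sparsification]\label{alg:maurey}
Given $w\ne0$ and $s\in\mathbb{N}$, draw indices $j_1,\dots,j_s$ independently with probabilities $\pi_j=|w_j|/\nrm{w}_1$, and output
\[
Q^s(w)=\frac{\nrm{w}_1}{s}\sum_{\tau=1}^s\sgn(w_{j_\tau})\,e_{j_\tau}.
\]
Set $Q^s(0)=0$.
\end{algo}

The output has the same $\ell_1$ norm as $w$. It is determined by a multiset of $s$ signed indices and the scalar $\nrm{w}_1$. To obtain a finite message, we round this scalar down to a multiple of $B/s$ and call the result the \emph{rounded} sample.

The next lemma is the core of the paper.

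\begin{lemma}\label{lem:key}
Fix $u,w\in\cW_1$ and let $v=Q^s(w)$. Then
\[
\E\nrm{v-w}_p\le\frac{2B}{s^{1/q}}
\qquad\text{and}\qquad
\E\breg{u}{v}\le\breg{u}{w}+\frac{6B^2}{s^{1/q}}.
\]
\end{lemma}

\section{Sparsified Mirror Descent}\label{sec:smd}

We now recall the algorithm, with the initial point $0$ that the theorem prescribes.

\begin{algo}[Sparsified Mirror Descent; \citealp{acharya}]\label{alg:smd}
The parameters are a learning rate $\eta$ and sparsity levels $s,s_0\in\mathbb{N}$. Start from $w^1_1=0$. Machines $i=1,\dots,m$ act in turn:
\begin{itemize}
\item For $t=1,\dots,n$, take $g^i_t\in\partial\ell(w^i_t,z^i_t)$ at the next local example $z^i_t$, and set\footnote{The original writes this step as $\nabla\Psi(\theta)=\nabla\Psi(w^i_t)-\eta g^i_t$, followed by minimizing $\breg{w}{\theta}$ over $w\in\cW$. The two objectives differ by a constant, so the iterates coincide.}
\[
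w^i_{t+1}=\argmin_{w\in\cW}\big\{\eta\ip{g^i_t,w}+\breg{w}{w^i_t}\big\}.
\]
\item If $i<m$, pass $w^{i+1}_1=Q^s(w^i_{n+1})$ to the next machine.
\end{itemize}
The output is $\wh=Q^{s_0}(w^i_t)$ for an independent, uniformly random pair $(i,t)\in[m]\times[n]$.
\end{algo}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:prelim}, run Algorithm~\ref{alg:smd} with $\eta=\frac{B}{R}\sqrt{\frac{1}{C_qN}}$, using either exact or rounded samples. For every $\ws\in\cW$,
\begin{equation}\label{eq:main}
\E\risk(\wh)-\risk(\ws)\le BR\sqrt{\frac{C_q}{N}}\left(1+\frac{7m}{s^{1/q}}\right)+\frac{3BR}{s_0^{1/q}}.
\end{equation}
For linear models, $s_0^{1/q}$ can be replaced by $s_0^{1/2}$. With rounded samples, each handoff takes $O(s\log(2+d/s)+\log m)$ bits and the output takes $O(s_0\log(2+d/s_0))$ bits.
\end{theorem}

Thus the rate \eqref{eq:rate} holds whenever $s=\Omega(m^q)$ and $s_0=\Omega(N^{q/2})$. With $s$ and $s_0$ of these orders, the total communication is
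\[
O\big(N^{q/2}\log(2+d/N)+m^{q+1}\log(2+d/m)\big).
\]
For linear models $s_0=\Omega(N)$ is enough, and $N^{q/2}$ becomes $N$.

\begin{remark}[The original statement]
Since $2(q-1)\ge q$, the theorem covers every $s=\Omega(m^{2(q-1)})$. Taking $s$ of that order costs $O(m^{2(q-1)}\log(2+d/m))$ bits per machine, and $O(m^{2q-1}\log(2+d/m))$ bits over all handoffs. Adding the cost of the output gives both totals in Theorem~3 of \citet{acharya}. Their additional $\log(BRN)$ bits per machine are not needed. We write $\log(2+x)$ for their $\log x$ only so that the bounds remain meaningful when $d$ is small.
\end{remark}

\paragraph{Proof sketch.} Take $B=1$. There are three steps, of which the first two prove Lemma~\ref{lem:key}.
\begin{itemize}
\item \emph{One moment bound.} The ratio $T_j=v_j/w_j$ is nonnegative, with mean $1$ and variance at most $1/(s|w_j|)$. So $\E|T_j-1|^p\le2(s|w_j|)^{1-p}$, which controls both $T_j$ and $\nrm{v-w}_p$.
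\item \emph{A geometric mean.} Coordinate $j$ of the mirror map is multiplied by a number between $T_j$ and $\nrm{v}_p/\nrm{w}_p$. By \eqref{eq:breg}, the divergence then grows by $O(s^{-1/q})$ in expectation.
\item \emph{Summation.} As in the original proof, the mirror descent bound pays this amount once per handoff.
\end{itemize}

\section{Discussion}

Lemma~\ref{lem:key} uses only that the compressor is unbiased, keeps signs and zeros, stays in the $\ell_1$ ball, and has variance at most $B|w_j|/s$ in coordinate $j$. Any compressor with these properties can therefore be used at the handoffs. Two questions remain.
\begin{itemize}
\item Is a total of order $m^{q+1}$ necessary for large $q$, or can another protocol do substantially better? We prove no lower bound.
\item The fast-rate algorithm of \citet{acharya} centers the regularizer away from the origin, where sampling the iterate no longer preserves the relevant signs. How much communication is saved by sampling the displacement from the center instead?
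\end{itemize}

\appendix

\section{Proofs from Section~\ref{sec:basic}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By scaling, take $B=1$. The case $w=0$ is trivial. Otherwise let $j$ range over the support of $w$, outside of which $v$, $\nabla\Psi(v)$ and $\nabla\Psi(w)$ all vanish.

The ratio $T_j=v_j/w_j$ is a $\mathrm{Binomial}(s,\pi_j)$ variable divided by its mean, and $\pi_j\ge|w_j|$. Hence $\E|T_j-1|\le2$ and $\E|T_j-1|^2\le1/(s|w_j|)$. By H\"older's inequality,
\begin{equation}\label{eq:moment}
\E|T_j-1|^p\le\big(\E|T_j-1|\big)^{2-p}\big(\E|T_j-1|^2\big)^{p-1}\le2\,(s|w_j|)^{1-p}.
\end{equation}
Multiplying by $|w_j|^p$ and summing gives $\E\nrm{v-w}_p^p\le2s^{1-p}$. Take $p$th roots here and in \eqref{eq:moment}. Since $(p-1)/p=1/q$, Jensen's inequality yields
\begin{equation}\label{eq:two}
\E\nrm{v-w}_p\le2s^{-1/q}
\qquad\text{and}\qquad
|w_j|^{1/q}\E|T_j-1|\le2s^{-1/q}.
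\end{equation}
This proves the first claim.

Now put $\rho=\nrm{v}_p/\nrm{w}_p$. Formula \eqref{eq:grad} gives
\[
\nabla_j\Psi(v)=\rho^{2-p}\,T_j^{p-1}\,\nabla_j\Psi(w)
\qquad\text{and}\qquad
|\nabla_j\Psi(w)|\le\min\big\{\nrm{w}_p,\,|w_j|^{1/q}\big\},
\]
where the inequality uses $|w_j|\le\nrm{w}_p\le1$ and $p-1\ge1/q$. The geometric mean $\rho^{2-p}T_j^{p-1}$ lies between $\rho$ and $T_j$, so its distance from $1$ is at most $|\rho-1|+|T_j-1|$. Therefore
\[
|\nabla_j\Psi(v)-\nabla_j\Psi(w)|\le\nrm{w}_p\,|\rho-1|+|w_j|^{1/q}\,|T_j-1|.
\]
The first term is at most $\nrm{v-w}_p$, so by \eqref{eq:two} the right side has expectation at most $4s^{-1/q}$. Also $\Psi(v)-\Psi(w)\le\nrm{v-w}_p$, because $\nrm{v}_p,\nrm{w}_p\le1$. From \eqref{eq:breg} and $\nrm{u}_1\le1$ we conclude that
\[
\E\breg{u}{v}-\breg{u}{w}
\le\E\nrm{v-w}_p+\sum_j|u_j|\,\E|\nabla_j\Psi(v)-\nabla_j\Psi(w)|
\le6s^{-1/q}.\qedhere
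\]
\end{proof}

\section{Proofs from Section~\ref{sec:smd}}\label{app:smd}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All iterates lie in $\cW_1$. We first treat exact samples.

\medskip\noindent\emph{One step.}
This part is the standard mirror descent calculation. Write $w,w^+,g$ for $w^i_t,w^i_{t+1},g^i_t$. First-order optimality of $w^+$ over $\cW$, which does not require $w\in\cW$, gives
\[
\eta\ip{g,w^+-\ws}\le\ip{\nabla\Psi(w^+)-\nabla\Psi(w),\ws-w^+}
=\breg{\ws}{w}-\breg{\ws}{w^+}-\breg{w^+}{w}.
\]
By Proposition~\ref{prop:sc},
\[
\eta\ip{g,w-w^+}\le\frac{\eta^2C_qR^2}{2}+\frac{\nrm{w-w^+}_p^2}{2C_q}\le\frac{B^2}{2N}+\breg{w^+}{w}.
\]
Add the two inequalities. Since $\ell(w,z^i_t)-\ell(\ws,z^i_t)\le\ip{g,w-\ws}$ and $z^i_t$ is independent of $w$, we obtain
\[
\eta\,\E\big[\risk(w^i_t)-\risk(\ws)\big]\le\E\big[\breg{\ws}{w^i_t}-\breg{\ws}{w^i_{t+1}}\big]+\frac{B^2}{2N}.
\]

\medskip\noindent\emph{Summation.}
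Let $\widetilde w$ be the uniformly chosen iterate, so that $\wh=Q^{s_0}(\widetilde w)$. Sum over $i$ and $t$, using $\breg{\ws}{0}\le B^2/2$ and $\breg{\ws}{w^m_{n+1}}\ge0$:
\[
\eta N\,\E\big[\risk(\widetilde w)-\risk(\ws)\big]\le B^2+\sum_{i=1}^{m-1}\E\big[\breg{\ws}{w^{i+1}_1}-\breg{\ws}{w^i_{n+1}}\big].
\]
Lemma~\ref{lem:key}, applied conditionally on $w^i_{n+1}$, bounds each summand by $6B^2s^{-1/q}$. As $B^2/(\eta N)=BR\sqrt{C_q/N}$, this gives the first term of \eqref{eq:main}, with $6$ in place of $7$.

\medskip\noindent\emph{The output.}
Condition on $\widetilde w$. Since $\risk$ is $R$-Lipschitz, Lemma~\ref{lem:key} gives
\[
\E\risk(\wh)-\risk(\widetilde w)\le R\,\E\nrm{\wh-\widetilde w}_p\le2BRs_0^{-1/q}.
\]
In a linear model, for fixed $x$, the prediction $\ip{\wh,x}$ is an average of $s_0$ independent variables with mean $\ip{\widetilde w,x}$ and magnitude at most $B\nrm{x}_\infty\le BR$. Its variance is at most $B^2R^2/s_0$, so
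\[
\E\risk(\wh)-\risk(\widetilde w)\le\E|\ip{\wh-\widetilde w,x}|\le BRs_0^{-1/2}.
\]

\medskip\noindent\emph{Rounding.}
At a handoff, rounding replaces the sample $v$ by $\lambda v$, where $\lambda\in[0,1]$ and $(1-\lambda)\nrm{v}_1\le B/s$. By \eqref{eq:grad}, $\nabla\Psi(\lambda v)=\lambda\nabla\Psi(v)$ and $\nrm{\nabla\Psi(v)}_\infty\le\nrm{v}_1$. Since $\Psi(\lambda v)\le\Psi(v)$, identity \eqref{eq:breg} gives
\[
\breg{\ws}{\lambda v}-\breg{\ws}{v}\le(1-\lambda)\ip{\nabla\Psi(v),\ws}\le B^2/s.
\]
This raises the constant $6$ to at most $7$. Rounding the output moves it by at most $B/s_0$ in $\ell_p$, and so adds at most $BR/s_0$ to the risk. This proves \eqref{eq:main} and its version for linear models.

\medskip\noindent\emph{Communication.}
A rounded sample is described by one of $s+1$ scalars and one of
\[
\binom{2d+s-1}{s}\le\big(e(1+2d/s)\big)^s
\]
multisets of signed indices. This takes $O(s\log(2+d/s))$ bits, and the same count with $s_0$ applies to the output. The first machine draws the index of the machine that will produce the output, and forwarding this index adds $\lceil\log_2m\rceil$ bits per handoff. The chosen machine draws $t$ locally.
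\end{proof}

\end{document}
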